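# From Alternating Streett and Muller Automata to Büchi Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating Büchi, parity and Rabin automata on infinite words can be translated into nondeterministic Büchi automata (NBA) with a single exponential blowup. For Streett and Muller acceptance the standard translation is double exponential. We determine the blowup for every fixed Muller condition $\mathcal F$ on transitions that is not closed under supersets. Over unrestricted alphabets it is $(n!)^{\mu}$, up to a factor $2^{O(n)}$, where $n$ is the number of states and the integer $\mu$ is read off the Zielonka tree of $\mathcal F$. For $k$ Streett pairs we have $\mu=k!$, and even over a fixed alphabet Streett automata with $O(k)$ states can require $2^{k!}$ nondeterministic states. We also show that, when the condition is part of the input, emptiness is EXPSPACE-complete for alternating Streett, generalized Rabin and Muller automata, and so is universality for alternating Rabin and Muller automata.

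## 1 Introduction

Alternating automata on infinite words are a standard intermediate step between temporal specifications and decision procedures. To use them, one has to remove the alternation. Miyano and Hayashi did this for Büchi acceptance with a single exponential blowup [MH84]. A single exponential also suffices for parity and Rabin acceptance. The accepting player then needs no memory, so an NBA can guess a positional strategy and check all its plays [MS95, DK08]. Emptiness is therefore in PSPACE for these conditions.

For Streett and Muller conditions the accepting player does need memory. The standard remedy first multiplies the automaton by an appearance record, which keeps an ordering of the pairs or colors, and then removes alternation [MS95]. Both steps are exponential, and the resulting emptiness test uses exponential space. To the best of our knowledge, for Streett automata neither a double exponential lower bound nor hardness beyond PSPACE was known. See [Bok18] for a survey of such translations.

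A composition of two costly steps need not be as costly as it looks. Esparza, Křetínský, Raskin and Sickert [EKRS17] translate limit-deterministic Büchi automata (LDBA) into deterministic parity automata (DPA), also by keeping an ordering. When they compose this with a translation from LTL, most of the ordering turns out to be redundant, and one exponential disappears. In this paper we ask how much of the record is redundant in alternation removal.

In the first part we answer this for every Muller condition $\mathcal F$. We define a number $\mu(\mathcal F)$ by evaluating the memory formula of Dziembowski, Jurdziński and Walukiewicz [DJW97] on the Zielonka tree *without its rejecting leaves*. The memory spent on those leaves is redundant, and every other unit of memory costs a factor $n!$. Precisely, if $\mathcal F$ has $c$ colors and is not closed under supersets, then the worst-case size of an NBA for an $n$-state automaton, with colors on transitions and over unrestricted alphabets, lies between
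$$(n!)^{\mu(\mathcal F)}\qquad\text{and}\qquad (n!)^{\mu(\mathcal F)}\cdot 2^{O(c^2\mu(\mathcal F)\,n)}.$$
The lower bound holds even for nondeterministic Muller automata. For $k$ Streett pairs it is $(n!)^{k!}$. The excluded conditions are essentially generalized Büchi conditions, and cost only $2^{O(n+c)}$.

In the second part we show that a lower bound of $2^{\mu(\mathcal F)}$ survives over a fixed alphabet, and we use it to simulate Turing machines with $\mu(\mathcal F)$ tape cells. Emptiness of alternating Streett automata is thus EXPSPACE-complete, in contrast to the Rabin case. The same holds for explicit Muller tables and for the generalized Rabin conditions of [KE12].

Several earlier results are close to ours. For co-Büchi acceptance we recover the factorial bounds known from Büchi complementation [Mic88, KV01, Yan08]. Universal Streett automata need $2^{\Theta(nk\log n)}$ states [KV05, CZL09], so the second exponential requires both kinds of branching. Safra and Vardi [SV89] obtained a double exponential bound and EXPSPACE-hardness when the acceptance condition is an arbitrary Boolean formula. We share with them the idea of letting the acceptance condition hold an address.

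Our upper bound combines Zielonka's decomposition of games [Zie98], the width argument of [KV01], and the breakpoints of [MH84]. The game behind our lower bounds is a variant of the one in [DJW97], and the pumping argument follows Yan [Yan08]. Horn's memory bound for randomized strategies [Hor09] discounts rejecting leaves in a similar way. Orderings were encoded in Rabin games, for a different purpose, in [CPP+24].

**Structure of the paper.** Section 2 fixes notation and defines $\mu$. Section 3 presents the translation and the matching lower bound. Section 4 treats fixed alphabets and decision problems, and Section 5 concludes. Two proofs are deferred to the appendix.

## 2 Preliminaries

**Acceptance conditions.** Let $C$ be a set of $c\ge1$ *colors*. A (Muller) *condition* is a nonempty family $\mathcal F\subseteq 2^C$. Its members are *accepting*, and the other subsets of $C$ are *rejecting*. It is *upward closed* if all supersets of accepting sets are accepting. The *limit* of an infinite sequence of subsets of $C$ is the set of colors that belong to infinitely many of them.

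The *Streett* condition with $k$ pairs has colors $r_i,g_i$ for $1\le i\le k$. It accepts $X$ if $r_i\in X$ implies $g_i\in X$ for all $i$. The *Rabin* condition is its complement. The *generalized Rabin* condition with $k$ pairs of degree $m$ has colors $f_i,g_{i1},\dots,g_{im}$. It accepts $X$ if, for some $i$, we have $f_i\notin X$ and $g_{i1},\dots,g_{im}\in X$.

**Alternating automata.** An alternating *$\mathcal F$-automaton* is a tuple $A=(Q,q_0,\Sigma,\delta)$. Each $\delta(q,a)$ is a formula built with $\wedge$ and $\vee$ from *atoms* $(Z,q')\in 2^C\times Q$.

The acceptance game on a word $w$ starts in $q_0$. In round $i$, at state $q$, the players walk down the formula $\delta(q,w(i))$. Eve resolves disjunctions and Adam resolves conjunctions. When they reach an atom $(Z,q')$, the set $Z$ is *emitted* and the play continues in $q'$. Eve wins if the limit of the emitted sets is accepting. The language $\mathsf L(A)$ consists of the words on which she has a winning strategy.

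All games in this paper have Borel objectives and are therefore determined [Mar75]. In particular, exchanging $\wedge$ with $\vee$ and complementing $\mathcal F$ complements the language. We call the result the *dual* automaton.

**Nondeterministic automata.** An NBA has a set of accepting transitions, and a run accepts if it takes them infinitely often. In a *nondeterministic Muller automaton* (NMA), acceptance of a run is an arbitrary function of the set of transitions it takes infinitely often. NBAs, LDBAs and DPAs are special cases. We allow several initial states; one extra state removes this feature.

**The exponent of a condition.** The *children* of an accepting set are its maximal rejecting subsets. The children of a rejecting set are its maximal accepting subsets. Unfolding this relation from $C$ gives the Zielonka tree [Zie98]. A set is *live* if it has an accepting subset (possibly itself), and *dead* otherwise. For live $X$ define
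$$
\mu(X)=\begin{cases}
\max\bigl(1,\ \sum_{Y\text{ live child of }X}\mu(Y)\bigr)&\text{if }X\in\mathcal F,\\[2pt]
\max_{Y\text{ child of }X}\mu(Y)&\text{if }X\notin\mathcal F.
\end{cases}
$$
The *exponent* of $\mathcal F$ is $\mu(\mathcal F)=\mu(C)$. The Zielonka tree has depth at most $c$ and branching at most $2^c$, so $1\le\mu(\mathcal F)\le 2^{c^2}$.

*Example 1.*

1. For co-Büchi, parity and Rabin conditions, the rejecting sets are closed under union. An accepting set then has at most one child, and $\mu=1$.
2. For the Streett condition, let $X_J=\{r_i,g_i\mid i\in J\}$. The children of $X_J$ are the sets $X_J\setminus\{g_i\}$ with $i\in J$. The only child of such a set is $X_{J\setminus\{i\}}$. Hence $\mu=k!$.
3. For the generalized Rabin condition, a branch alternately deletes the color $f_i$ of an untouched pair and one of the $m$ colors $g_{ij}$. The resulting rejecting set is live exactly if an untouched pair remains. Hence $\mu=m^{k-1}$.
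4. Let $C=\{1,\dots,k\}\times\{0,1\}$. Put $S_i=\{i,\dots,k\}\times\{0,1\}$ for $i\le k+1$, and $R_{i,b}=S_{i+1}\cup\{(i,b)\}$ for $i\le k$. (Similar sets occur in [HD05].) Suppose that all $S_i$ are accepting and all $R_{i,b}$ are rejecting. Then $R_{i,0}$ and $R_{i,1}$ are children of $S_i$, and both have the child $S_{i+1}$. Hence $\mu\ge 2^k$.

## 3 From Alternating Automata to NBA

Fix a condition $\mathcal F$ with $c$ colors and write $\mu=\mu(\mathcal F)$. This section proves the following theorem, in which the hidden constant is absolute.

**Theorem 1.**

1. *Every alternating $\mathcal F$-automaton with $n$ states has an equivalent NBA with at most $(n!)^\mu\cdot 2^{O(c^2\mu n)}$ states.*
2. *If $\mathcal F$ is not upward closed, then for every $n\ge1$ there is an alternating $\mathcal F$-automaton with $n$ states, over an alphabet depending on $n$ and $\mathcal F$, such that every equivalent NMA has at least $(n!)^\mu$ states.*

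### 3.1 Arenas and their decomposition

Fix an $\mathcal F$-automaton $A=(Q,q_0,\Sigma,\delta)$ with $n$ states.

**Arenas.** An *arena* $G$ has a set of vertices $V\subseteq Q\times\mathbb N$, where $(q,i)$ lies in *layer* $i$. Every vertex has a nonempty finite set of *moves*. A move of a vertex in layer $i$ is a nonempty finite set of *edges* $(Z,v')$, with $Z\subseteq C$ and $v'\in V$ in layer $i+1$. In each round Eve picks a move, Adam picks one of its edges, and the set $Z$ is emitted.

We say that $G$ is *over* $X$ if all edges satisfy $Z\subseteq X$. It is *winning* if Eve wins from every vertex. The empty arena is winning. Since every vertex has an outgoing edge,

$$\text{a nonempty arena has a vertex in all but finitely many layers.}\tag{$*$}$$

The arena $G_w$ of a word $w$ has vertex set $Q\times\mathbb N$. The moves of $(q,i)$ are the sets of atoms of $\delta(q,w(i))$ that satisfy this formula, with their target states placed in layer $i+1$. Eve can force the walk through a formula into a set of atoms exactly if that set satisfies the formula. So $A$ accepts $w$ iff Eve wins $G_w$ from $(q_0,0)$.

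**Restricting Eve.** Let $D\subseteq V$ and $Y\subseteq C$. The *restriction* $G[D,Y]$ has vertex set $D$. It keeps the moves all of whose edges lead into $D$ and emit subsets of $Y$. It is *defined* if every vertex of $D$ keeps a move.

**Restricting Adam.** For a set $E$ of edges, let $\mathsf{Pre}_E(U)$ be the set of vertices that have a move each of whose edges belongs to $E$ or leads into $U$. The least fixed point of $\mathsf{Pre}_E$ is the *attractor* of $E$. Since moves are finite, each of its vertices is added after finitely many iterations. We call this number the *rank* of the vertex. From the attractor, Eve forces an edge of $E$ by decreasing the rank.

For any fixed point $U$ of $\mathsf{Pre}_E$, we obtain $G\setminus(E,U)$ by deleting the vertices of $U$, and deleting from every remaining move the edges that belong to $E$ or lead into $U$. No move becomes empty, so this is an arena. We write $G\setminus E$ if $U$ is the attractor.

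We use two kinds of edge sets: $\mathsf{Out}(Y)$ contains the edges that emit a color outside $Y$, and $\mathsf{To}(D)$ contains the edges that lead into $D$. The next proposition is Zielonka's decomposition, made finite by $(*)$. It is proved in Appendix A.

**Proposition 1.** *Let $G$ be an arena over $X$.*

1. *If $X$ is accepting, then $G$ is winning iff $G\setminus\mathsf{Out}(Y)$ is winning for every child $Y$ of $X$.*
2. *If $X$ is rejecting, then $G$ is winning iff there are arenas $G=G^0,\dots,G^p=\emptyset$, children $Y_1,\dots,Y_p$ of $X$, and sets $D_1,\dots,D_p$ such that each $G^{j-1}[D_j,Y_j]$ is defined and winning, and $G^j=G^{j-1}\setminus\mathsf{To}(D_j)$. The sets $D_j$ are pairwise disjoint and can be chosen nonempty.*

**Shapes.** A *shape* is a finite ordered tree whose nodes $t$ are labeled by live sets $X_t$, such that:

- the root is labeled by $C$;
- if $s$ is a successor of $t$, then $X_s$ is a child of $X_t$;
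- if $X_t$ is accepting, then the successors of $t$ have distinct labels.

We call a node accepting or rejecting according to its label. A set of nodes is *thin* if it is closed under ancestors and contains at most one successor of each rejecting node.

Applying Proposition 1 recursively to a nonempty winning arena, starting with $X=C$, yields a *decomposition*. This is a shape together with a nonempty winning arena $G_t$ over $X_t$ for every node $t$. The successors of an accepting node carry those arenas $G_t\setminus\mathsf{Out}(Y)$ that are nonempty. The successors of a rejecting node carry the restrictions $G^{j-1}[D_j,Y_j]$, in this order. All labels are live, because a nonempty arena over a dead set is not winning.

Let $r=(c+1)\mu$.

**Lemma 1.** *A thin set has at most $\mu$ leaves and at most $r$ nodes. A decomposition has at most $nr$ nodes.*

*Proof.* By induction, the part of a thin set below one of its nodes $t$ has at most $\mu(X_t)$ leaves. If $t$ is a leaf of the set, this holds because $\mu(X_t)\ge1$. Otherwise, an accepting $t$ has successors labeled by distinct live children of $X_t$, and a rejecting $t$ has only one successor in the set. These are the two cases in the definition of $\mu$. Every branch has at most $c+1$ nodes, which gives the bound $r$.

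In a decomposition, the set $\{t\mid v\in G_t\}$ is thin for every vertex $v$, since the sets $D_j$ are disjoint. By $(*)$, some layer meets all the arenas $G_t$. This layer has at most $n$ vertices, and each lies in at most $r$ of the arenas. ∎

### 3.2 Construction of the NBA

The NBA $B$ guesses a shape with at most $nr$ nodes at the start. It then guesses the arenas of a decomposition layer by layer.

**Profiles.** A *profile* consists of a thin set $P$ and, for every rejecting $t\in P$, a successor $\mathit{next}(t)$ of $t$. If $P$ contains a successor of $t$, then this must be $\mathit{next}(t)$. Intuitively, $P$ lists the arenas that contain a vertex, and $\mathit{next}(t)$ tells in which step of Proposition 1(2) the vertex is deleted.

Suppose that every vertex of $G_w$ has been given a profile. Let $V_t$ be the set of vertices whose thin set contains $t$. We define arenas $G_t$ with vertex sets $V_t$ from the root downwards. Along the way we define *tasks* $(G,E,U)$, each of which asserts that $U$ is the attractor of $E$ in $G$.

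- For the root, $G_t=G_w[V_t,C]$.
- Let $t$ be accepting, and let $Y$ be any child of $X_t$, live or dead. There is a task $(G_t,\mathsf{Out}(Y),U)$. If $t$ has a successor $s$ labeled by $Y$, then $U=V_t\setminus V_s$ and $G_s=G_t\setminus(\mathsf{Out}(Y),U)$. Otherwise $U=V_t$.
- Let $t$ be rejecting, with successors $s_1,\dots,s_p$. Let $U_j$ be the set of vertices of $V_t$ with $\mathit{next}(t)=s_j$. Put $G^0=G_t$ and
$$G_{s_j}=G^{j-1}[V_{s_j},X_{s_j}],\qquad G^j=G^{j-1}\setminus(\mathsf{To}(V_{s_j}),U_j).$$
There is a task $(G^{j-1},\mathsf{To}(V_{s_j}),U_j)$ for every $j$. The sets $U_j$ partition $V_t$, so $G^p$ is empty.

We add the trivial task $(G_w,\emptyset,\emptyset)$. The tasks are indexed by a set that depends only on the shape, and we fix a cyclic order on it.

The profiles are *consistent* if all the restrictions above are defined and every task $(G,E,U)$ satisfies $U=\mathsf{Pre}_E(U)$ in $G$. The moves in layer $i$ of all these arenas depend only on $w(i)$ and on the profiles in layers $i$ and $i+1$. The same is therefore true of the consistency requirements for layer $i$.

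**States and initial states.** A state of $B$ consists of a shape with at most $nr$ nodes, a profile for each $q\in Q$, the index of a current task, and a set $O\subseteq Q$. It is initial if the profile of $q_0$ contains the root and $O=\emptyset$.

**Transitions.** On reading $w(i)$, the automaton keeps the shape, guesses the profiles of layer $i+1$, and checks consistency for layer $i$. Let $(G,E,U)$ be the current task. For each $q\in O$, it guesses a move of $(q,i)$ in $G$ whose edges all belong to $E$ or lead into $U$. Let $O'$ be the set of target states of the edges of these moves that are not in $E$.

- If $O'\neq\emptyset$, the task is kept and $O$ becomes $O'$.
- If $O'=\emptyset$, the transition is *accepting*. The next task $(G',E',U')$ becomes current, and $O$ becomes $\{q\mid(q,i+1)\in U'\}$.

Dead children thus give rise to tasks, but take up no room in the profiles. A single pointer serves them in turn, for all vertices at once.

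*Example 2.* For the co-Büchi condition $C=\{e\}$, $\mathcal F=\{\emptyset\}$, a decomposition is a root with at most $n$ successors. A nonempty profile names a successor and says whether the vertex belongs to it or is only attracted to it. These are the ranks of [KV01]. For a Streett condition, a profile has up to one leaf for each ordering of the pairs.

**Theorem 2.** $\mathsf L(B)=\mathsf L(A)$.

*Proof.* Let $w\in\mathsf L(A)$, and let $D$ be the set of vertices from which Eve wins $G_w$. A winning strategy never leaves $D$, so $G_w[D,C]$ is defined and winning, and it contains $(q_0,0)$. Take a decomposition of this arena. By Lemma 1 it provides a shape with at most $nr$ nodes, and consistent profiles for which all tasks are true. Let $B$ guess these, together with rank-decreasing moves. The largest rank in $O$ then decreases in every step of a task, so every task is completed and the run accepts.

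Conversely, an accepting run provides consistent profiles and completes every task $(G,E,U)$ infinitely often. If the task is started in layer $i>0$ and completed, the guessed moves force an edge of $E$ from every vertex of $U$ in layer $i$. So $U$ is contained in the attractor on infinitely many layers. Since $U=\mathsf{Pre}_E(U)$, containment on one layer implies containment on the previous one. Hence $U$ is contained in the attractor everywhere, and, being a fixed point, equals it.

Proposition 1, applied from the leaves upwards, now shows that every $G_t$ is winning. The arena of the root is a restriction of $G_w$ containing $(q_0,0)$, so $w\in\mathsf L(A)$. ∎

### 3.3 Complexity Analysis

#### Upper bound

There are at most $4^{nr}2^{cnr}$ shapes. Each has at most $nr(2^c+1)+1$ tasks.

A profile is determined by the leaves of its thin set and by the values of $\mathit{next}$ at the rejecting leaves. An accepting leaf is described by one node. A rejecting leaf $t$, together with $\mathit{next}(t)$, is described by the node $\mathit{next}(t)$ and a mark. By Lemma 1 there are thus at most $(2nr+1)^\mu$ profiles. The number of states of $B$ is at most
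$$2^{(c+2)nr}\cdot(2nr+1)^{\mu n}\cdot\bigl(nr(2^c+1)+1\bigr)\cdot2^n .$$
From $n^n\le e^n n!$ we get $(2nr+1)^{\mu n}\le(3er)^{\mu n}(n!)^\mu$. As $r=(c+1)\mu$ and $\log r=O(c^2)$, this proves Theorem 1(1).

If $\mathcal F$ is upward closed, then $C$ is accepting and has no live child. The only shape is a single node, and $B$ has $2^{O(n+c)}$ states.

#### Lower bound

Assume that $\mathcal F$ is not upward closed, that is, some rejecting set is live. Let $T$ be the following subtree of the Zielonka tree. At an accepting node it keeps all live children. At a rejecting node it keeps the lexicographically first child $Y$ with maximal $\mu(Y)$.

The set $\Lambda$ of leaves of $T$ has exactly $\mu$ elements. All leaves and all branching nodes are accepting. By our assumption the root is not a leaf, so every leaf has a rejecting parent.

For $\ell\in\Lambda$, let $\mathcal E(\ell,1)$ be the set of labels of the rejecting ancestors of $\ell$. Let $\mathcal E(\ell,0)$ contain, in addition, the label of $\ell$. In round $i$ of the *leaf game*, Adam names a pair $(\ell_i,b_i)\in\Lambda\times\{0,1\}$, and Eve emits a set from $\mathcal E(\ell_i,b_i)$. Adam's sequence is *stable* if $\ell_i$ is eventually constant and $b_i=1$ infinitely often.

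**Lemma 2.** *If Adam's sequence is stable, the limit is rejecting, whatever Eve does. Eve has a strategy for which the limit is accepting whenever Adam's sequence is not stable.*

*Proof.* For a stable sequence, the sets emitted infinitely often lie on one branch and include a rejecting ancestor of its leaf. The limit is the largest of them, and so it is rejecting.

Eve's strategy is as follows. If $i>0$ and $\ell_i\ne\ell_{i-1}$, their lowest common ancestor is branching, hence accepting. She emits the label of its successor in the direction of $\ell_i$, which is a rejecting ancestor of $\ell_i$. Otherwise she emits the label of $\ell_i$ if $b_i=0$, and the label of its parent if $b_i=1$.

If the sequence is eventually $(\ell,0)$, the limit is the label of $\ell$, which is accepting. In the remaining unstable case, at least two leaves occur infinitely often. Let $v$ be the lowest common ancestor of all such leaves, and let $X$ be its label, which is accepting. From some point on, all emitted sets are subsets of $X$. At least two successors of $v$ have their subtrees entered infinitely often from the subtree of another successor. Each such entry makes Eve emit the label of the entered successor.

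The limit is therefore a subset of $X$ containing two distinct maximal rejecting subsets of $X$. By their maximality, it is accepting. ∎

*Example 3.* For the Streett condition, a leaf is an ordering of the $k$ pairs. On $b=1$, Eve picks a pair $i$ and emits $r_i$, together with both colors of all later pairs. Against her strategy, Adam wins exactly if he settles on one ordering and plays $b=1$ infinitely often. This resembles the coloring of [EKRS17], which asks for an index that stabilizes and sees infinitely many accepting transitions. Here the index has $k!$ possible values, and no state is used to store it.

We write $w[i,j)$ for $w(i)\cdots w(j-1)$.

**Lemma 3.** *Let an NMA accept $w$, and let $(I_x)_{x\in J}$ be a finite family of infinite sets of positions. If the NMA has fewer than $|J|$ states, then it accepts $w[0,i)\,w[i,j)^\omega$ for some $0<i<j$ with $i\in I_x$, $j\in I_y$ and $x\ne y$.*

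*Proof.* Fix an accepting run. For each $x$, some state occurs at infinitely many positions of $I_x$. Two indices $x\neq y$ share such a state. Choose an occurrence $i\in I_x$ of it, with $i>0$, after which only recurring transitions are taken. Choose a later occurrence $j\in I_y$ such that all recurring transitions are taken between $i$ and $j$. Repeating this loop gives a run with the same recurring transitions. ∎

*Proof of Theorem 1(2).* Let $Q=\{1,\dots,n\}$ and $q_0=n$. Let $J$ be the set of tuples $\pi=(\pi_\ell)_{\ell\in\Lambda}$ of permutations of $Q$, so $|J|=(n!)^\mu$. The alphabet is $J\times J$, and
$$
\delta(p,(\pi,\sigma))=\bigwedge_{\ell\in\Lambda}\ \ \bigwedge_{q:\ \sigma_\ell(q)\le\pi_\ell(p)}\ \ \bigvee_{Z\in\mathcal E(\ell,b)}(Z,q),
$$
where $b=1$ if $\sigma_\ell(q)<\pi_\ell(p)$, and $b=0$ otherwise. Every round of the acceptance game is a round of the leaf game.

Choose a sequence $\pi^0,\pi^1,\dots$ in which every element of $J$ occurs infinitely often, and where $\pi^0$ consists of identity permutations. Let $w(i)=(\pi^i,\pi^{i+1})$. Call $\pi^i_\ell(q)$ the *$\ell$-height* of $q$ at position $i$.

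If Adam eventually names only the leaf $\ell$, then from that point on the $\ell$-height never increases, and it decreases whenever $b=1$. So his sequence is never stable, and $w$ is accepted by Lemma 2.

Suppose that an equivalent NMA has fewer than $|J|$ states. By Lemma 3 it accepts a word $w'=w[0,i)\,w[i,j)^\omega$ with $0<i<j$ and $\pi^i\ne\pi^j$. Choose $\ell$ with $\pi^i_\ell\ne\pi^j_\ell$. Both are permutations, so some state $p$ satisfies $\pi^i_\ell(p)>\pi^j_\ell(p)$.

On $w'$, Adam always names $\ell$. He starts at height $n$, so he can reach $p$ at position $i$. In each copy of $w[i,j)$, he first descends to height $\pi^j_\ell(p)$, which gives $b=1$. He then keeps this height, which brings him back to $p$ at the end of the copy. His sequence is stable, so $w'$ is rejected, a contradiction. ∎

The two bounds also constrain translations between alternating automata.

**Corollary 1.** *Fix conditions $\mathcal F$ and $\mathcal G$, where $\mathcal F$ is not upward closed. Over unrestricted alphabets, translating alternating $\mathcal F$-automata with $n$ states into alternating $\mathcal G$-automata requires at least $(\mu(\mathcal F)/\mu(\mathcal G)-o(1))\,n$ states in the worst case, as $n\to\infty$.*

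*Proof.* If $N$ states suffice, Theorem 1 gives $(n!)^{\mu(\mathcal F)}\le(N!)^{\mu(\mathcal G)}2^{O(N)}$. Take logarithms. ∎

The product with the index appearance record (see [KMWW17]) turns $k$ Streett pairs into a parity condition with $k!\cdot n$ states. By Corollary 1, the factor $k!$ is optimal for every fixed target parity condition.

## 4 Fixed Alphabets and the Emptiness Problem

The automata of the previous section have few states, but huge alphabets and formulas. This section has two parts. In the first, we move the tree $T$ into the input word, which yields small automata. In the second, we use these automata to check computations of Turing machines.

### 4.1 Comparing rows of length $\mu$

Let $\mathcal F$ be a condition that is not upward closed, and fix an order on $\Lambda$. Write $\langle Z\rangle\in\{0,1\}^c$ for the characteristic vector of $Z\subseteq C$. If a leaf has label $X$ and its rejecting ancestors have labels $R_1,\dots,R_h$, then its *address* is
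$$\triangleright\langle R_1\rangle\cdots\triangleright\langle R_h\rangle\blacktriangleright\langle X\rangle .$$
We call the $h+1$ vectors its *entries*.

Let $\Gamma$ be a finite set of symbols and $\Theta\subseteq\Gamma\times\Gamma$. For $f:\Lambda\to\Gamma$, the word $\mathit{row}(f)$ lists one *cell* for each $\ell\in\Lambda$ and ends with $\#$. The cell of $\ell$ consists of $f(\ell)$ followed by the address of $\ell$.

A *block* is a nonempty finite sequence of rows followed by the letter $\dashv$. A *block word* is an infinite sequence of blocks. A block has an *error in column $\ell$* if it contains consecutive rows $\mathit{row}(f)\,\mathit{row}(g)$ with $(f(\ell),g(\ell))\notin\Theta$.

**Lemma 4.** *There is an alternating $\mathcal F$-automaton $K$, with $O(c|\Gamma|)$ states and $O(c|\Gamma|)$ distinct atoms, that accepts a block word iff only finitely many of its blocks have an error.*

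*Proof.* The automaton has a winning sink, which keeps emitting an accepting set, and a losing sink, which keeps emitting a rejecting set. In every block Adam has to do one of two things:

- *pass*, by selecting one cell; or
- *claim an error*, by selecting a cell with some symbol $\gamma$, and then a cell of the next row with a symbol $\gamma'$ such that $(\gamma,\gamma')\notin\Theta$.

He selects a cell when its symbol is read, and he announces his option with the first selection. If he fails to complete either option, the play moves to the winning sink. The two addresses of a claim are not compared.

In every selected cell, Eve has to choose one entry of the address. She may choose the last entry only in a pass. If she makes no permitted choice, the play moves to the losing sink. While the chosen entry is read, its colors are emitted one at a time. All other steps outside the sinks emit $\emptyset$.

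A state stores one of a constant number of phases, at most one symbol, and a position within an entry. Each state is entered with at most two different color sets. This gives the size bounds.

Outside the sinks, every selected cell is a round of the leaf game, with $b=0$ for a pass and $b=1$ for a claim. If infinitely many blocks have an error, then some column $\ell$ has an error in infinitely many blocks. Adam always selects column $\ell$, and claims whenever it has an error. His sequence is stable, so he wins by Lemma 2.

If only finitely many blocks have an error, then all but finitely many completed claims involve two different columns. So Adam's sequence cannot be stable, and Eve wins with the strategy of Lemma 2. ∎

An automaton is *state-based* if its acceptance condition refers to the states visited infinitely often. Pairs then consist of sets of states, and a Muller table lists sets of states. The following conversion is proved in Appendix B.

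**Proposition 2.** *An alternating Streett, Rabin or generalized Rabin automaton with $N$ distinct atoms has an equivalent state-based automaton of the same type, with at most $N+1$ states and the same number of pairs. For alternating Muller automata with explicit tables, emptiness and universality reduce in polynomial time to their state-based versions.*

**Theorem 3.** *For every $k\ge1$ there is a state-based alternating Streett automaton with $O(k)$ states and $k$ pairs, over an alphabet of eight letters, such that every equivalent NMA has at least $2^{k!}$ states.*

*Proof.* Apply Lemma 4 to the Streett condition, with $|\Gamma|=2$ and $\Theta$ the equality relation. The automaton accepts
$$w=\Bigl(\prod_{f:\Lambda\to\Gamma}\mathit{row}(f)\,\mathit{row}(f)\dashv\Bigr)^\omega .$$
Let $I_f$ be the set of positions between two copies of $\mathit{row}(f)$. There are $2^{k!}$ functions $f$. By Lemma 3, an equivalent NMA with fewer states accepts a block word that contains some block $\mathit{row}(g)\,\mathit{row}(f)\dashv$ with $f\ne g$ infinitely often. This contradicts Lemma 4. Proposition 2 makes the automaton state-based. ∎

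**Corollary 2.** *For alternating Streett automata with $O(k)$ states and $k$ pairs, over a fixed alphabet of at least eight letters, the worst-case size of an equivalent NBA is $2^{2^{\Theta(k\log k)}}$. The worst-case sizes of an equivalent LDBA and DPA lie between $2^{k!}$ and $2^{2^{O(k^3)}}$.*

*Proof.* Theorem 3 gives the lower bounds, and Theorem 1 gives the upper bound for NBAs.

The dual automaton has a Rabin condition, so by Theorem 1 it has an NBA with $2^{O(k^3)}$ states. An NBA with $N$ states has a DPA with $2^{O(N\log N)}$ states and $O(N)$ priorities [Pit07]. We complement this DPA by shifting its priorities. An LDBA is obtained by guessing the least recurring priority and a point after which no smaller one occurs. ∎

For LTL, both LDBAs and DPAs are double exponential [EKRS17], while NBAs are single exponential. For alternating Streett automata all three are double exponential.

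### 4.2 The complexity of emptiness

As an input, a condition is given by its colors and a Boolean formula over them. Pairs and explicit tables can be converted to this form in polynomial time.

A family $(\mathcal F_k)_{k\ge0}$ is *uniform* if one can compute, in time polynomial in $k$, the condition $\mathcal F_k$ and sets $X\subset Y$ such that $X$ is accepting and $Y$ is rejecting. In particular, no $\mathcal F_k$ is upward closed.

**Theorem 4.**

1. *Given $\mathcal F$ and an alternating $\mathcal F$-automaton, emptiness can be decided in space polynomial in the input size and $\mu(\mathcal F)$.*
2. *Let $(\mathcal F_k)$ be uniform, and let $M$ be a one-tape Turing machine that uses at most $\mu(\mathcal F_{|x|})$ cells on every input $x$. From $x$ one can compute in polynomial time an alternating $\mathcal F_{|x|}$-automaton that is nonempty iff $M$ accepts $x$.*

*Proof.* The children of a set can be enumerated in polynomial space. The recursion for $\mu$ has depth at most $c+1$ and handles numbers of $O(c^2)$ bits. So polynomial space suffices to compute $\mu$, and to list the addresses of the leaves of $T$.

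(1) A state of the NBA of Section 3.2 has $O(\mu n(\log n+c^2))$ bits. To check a transition, we need to enumerate the moves of a vertex in the arenas defined there. We do so by enumerating its moves in $G_w$, one at a time, and applying to each the sequence of restrictions and deletions that defines the arena. This takes space polynomial in the input size and $\mu$. We guess an accepting lasso on the fly and apply Savitch's theorem.

(2) Write $\mathcal F=\mathcal F_{|x|}$ and $\mu=\mu(\mathcal F)$. We may assume that $M$ makes at least one step. Encode its configurations as words of length $\mu$ over a fixed alphabet $\Delta$. Put $\Gamma=\Delta\times\Delta$, so that a row describes two words of length $\mu$. Let $\Theta$ contain the pairs $((a,a'),(b,b'))$ with $a'=b$.

Call a block *plausible* if:

- each row describes a configuration and a successor of it;
- the first row starts from the initial configuration on $x$;
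- the last row leads to an accepting configuration.

Then $M$ accepts $x$ iff some plausible block has no error.

There is a nondeterministic machine $P$, working in space polynomial in $|x|$, that prints plausible blocks forever and can print every sequence of them. It guesses the symbols, prints the addresses, and stops if a check fails. The checks need only finite memory and a pointer into $x$, since the successor relation on two tracks is regular.

Encode a run of $P$ as the sequence of its configurations, each followed by the transition taken and the printed letter, if any. Configurations and transitions are written with fresh letters. As in [Koz77], these encodings form the intersection of polynomially many deterministic safety automata of polynomial size. One checks the format, and there is one for each tape cell of $P$. A safety automaton becomes an $\mathcal F$-automaton by emitting an accepting set until a violation occurs, and a rejecting set afterwards. Uniformity provides these two sets.

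The required automaton is the conjunction, in its initial state, of:

- these safety automata;
- a test for infinitely many letters $\dashv$, which emits the accepting set but lets Adam, once, switch to the rejecting set until the next $\dashv$;
- the automaton $K$ of Lemma 4, which skips the fresh letters and emits $\emptyset$ on them.

It accepts exactly the runs of $P$ that print infinitely many blocks, of which only finitely many have an error. Such a run exists iff $M$ accepts $x$. ∎

**Corollary 3.** *Let the acceptance condition and the alphabet be part of the input, with Muller conditions given as explicit tables. The following problems are EXPSPACE-complete, for both transition-based and state-based acceptance:*

1. *emptiness of alternating Streett automata, of alternating generalized Rabin automata (already of degree 2), and of alternating Muller automata;*
2. *universality of alternating Rabin automata and of alternating Muller automata.*

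*Proof.* Membership follows from Theorem 4(1), from $\mu\le2^{c^2}$, and from dualization. For state-based automata we use the states as colors.

For hardness, consider four families: the Streett conditions, the generalized Rabin conditions of degree 2, the tables $\{S_1,\dots,S_{k+1}\}$, and the complements of the tables $\{R_{i,b}\mid 1\le i\le k,\ b\in\{0,1\}\}$. By Example 1, the $k$-th member of each has exponent at least $2^{k-1}$.

Every language in EXPSPACE is decided by a one-tape machine with $2^{p(|x|)}$ cells, for some polynomial $p$. Reindex the four families by $k\mapsto p(k)+1$. They are uniform, with the witnesses $\emptyset\subset\{r_1\}$ in the first case, $C\setminus\{f_1\}\subset C$ in the second, and $S_2\subset R_{1,0}$ in the last two. So Theorem 4(2) applies.

Since EXPSPACE is closed under complement, the first three families give (1). Dualizing the first and the fourth gives (2). Proposition 2 transfers the bounds to state-based automata. ∎

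## 5 Conclusion

For a fixed Muller condition that is not upward closed, and over unrestricted alphabets, removing alternation costs $(n!)^{\mu}$ states up to a factor $2^{O(n)}$. The memory that a strategy spends on rejecting leaves of the Zielonka tree can be shared between all plays, and the rest has to be paid for. For Streett automata the second exponential is unavoidable, and emptiness is EXPSPACE-complete.

We leave open the exact value of the factor $2^{O(n)}$, and whether $(n!)^\mu$ can be attained over a fixed alphabet. It would also be interesting to find the exponent of acceptance conditions that are themselves given by automata, for instance by LDBAs.

## A Proof of Proposition 1

We use two facts about $G\setminus E$.

- (i) If $G$ is winning, then so is $G\setminus E$, because only Adam's choices are restricted.
- (ii) If $G\setminus E$ is winning, then from every vertex of $G$ Eve can ensure that the play takes an edge of $E$ or has an accepting limit. Outside the attractor she follows a winning strategy of $G\setminus E$, using for each of its moves a move of $G$ from which it was obtained. Once the play is in the attractor, she decreases the rank.

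**Part 1.** "⇒" follows from (i).

"⇐": If $X$ has no children, all its subsets are accepting and there is nothing to prove. Otherwise Eve goes through the children cyclically. For the current child $Y$ she plays as in (ii), and she switches to the next child after an edge of $\mathsf{Out}(Y)$. If she switches finitely often, she wins by (ii). If she switches infinitely often, the limit is a subset of $X$ that is contained in no child, and so it is accepting.

**Part 2.** Every vertex of $D_j$ has a move into $D_j$. So $D_j$ lies in the attractor of $\mathsf{To}(D_j)$ and is deleted in step $j$. This shows that the sets $D_j$ are disjoint.

"⇐": We show by downward induction that $G^j$ is winning. This is clear for $G^p=\emptyset$. If $G^j$ is winning, then by (ii) Eve can ensure in $G^{j-1}$ that she wins or reaches $D_j$. From $D_j$ she wins within $G^{j-1}[D_j,Y_j]$.

"⇒": We first show that a nonempty winning arena $G$ over $X$ has a nonempty winning restriction $G[D,Y]$, for some child $Y$ of $X$. Since $G$ is nonempty and winning, $X$ is live and has children.

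For a child $Y$, let $W_Y$ be the set of vertices from which Eve can win while only subsets of $Y$ are emitted. Such a strategy stays in $W_Y$, so $G[W_Y,Y]$ is defined and winning.

Suppose that all the sets $W_Y$ are empty. By determinacy, for every child $Y$ and from every vertex, Adam can ensure that the play takes an edge of $\mathsf{Out}(Y)$ or has a rejecting limit. He goes through the children cyclically, switching after each such edge. If he switches finitely often, he wins. If he switches infinitely often, the limit is contained in no maximal accepting subset of $X$, so he wins as well. This contradicts the assumption that $G$ is winning.

Now start with $G^0=G$. As long as $G^{j-1}$ is nonempty, choose a nonempty winning restriction $G^{j-1}[D_j,Y_j]$ and put $G^j=G^{j-1}\setminus\mathsf{To}(D_j)$. This arena is winning by (i). The sets $D_j$ are disjoint, and by $(*)$ each of them meets all but finitely many layers. So the process stops after at most $n$ steps. ∎

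## B Proof of Proposition 2

Let $Y$ be the set of atoms of the given automaton, together with $(\emptyset,q_0)$.

**Conditions given by pairs.** Take $Y$ as the set of states, with initial state $(\emptyset,q_0)$. The formula of the state $(Z,q)$ on a letter $a$ is $\delta(q,a)$, with its atoms read as states. In the acceptance condition, replace each color $d$ by the set $\{(Z,q)\in Y\mid d\in Z\}$. The acceptance games are unchanged.

**Explicit tables.** Here we must keep the table small. Let $C'=C\cup\{*\}$, and let $\rho$ be a cyclic permutation of $Y$. The new automaton has states $Y\times C'$ and starts in $((\emptyset,q_0),*)$. Its letters are those of $\Sigma$, a fresh letter for each element of $C'$, and a fresh letter $\natural$. From a state $(y,e)$ with $y=(Z,q)$ it moves as follows:

- on $a\in\Sigma$, by the formula $\delta(q,a)$, with each atom $y'$ replaced by $(y',*)$;
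- on $d\in C'$, to $(y,d)$ if $d\in Z$, and to $(y,*)$ otherwise;
- on $\natural$, to $(\rho(y),e)$.

Define $h(a)=a\prod_{d\in C'}d\,\natural^{|Y|}$. Reading $h(a)$ simulates one round on $a$. If this round emits $Z$, then the states entered are exactly those of $Y\times(Z\cup\{*\})$. With the table
$$\{\,Y\times(X\cup\{*\})\mid X\in\mathcal F\,\},$$
the new automaton therefore accepts $h(w)$ iff the original one accepts $w$.

The language $h(\Sigma^\omega)$ is recognized by a deterministic automaton $H$ of polynomial size that consists of one cycle and a sink. For emptiness, take the conjunction with $H$ in a new initial state, and add the set of states of the cycle to the table. This rejects all words outside $h(\Sigma^\omega)$. For universality, take the disjunction with $H$, and add the singleton of the sink to the table. This accepts all words outside $h(\Sigma^\omega)$. In both cases acceptance of the words $h(w)$ is unchanged, and the construction takes polynomial time. ∎
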